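# Behavior Graphs of Real Time One Counter Automata Decompose over Finitely, but Unboundedly, Many Counters

Claude

*Autonomous unpublished manuscript*

## Abstract

The behavior graph of a deterministic real time one counter automaton (ROCA) is the minimal, usually infinite, state machine for its language. We ask how many counters are needed to decompose it exactly, so that each of its states is one configuration of a finite control structure and the counters. Counters have a zero test and a reset instruction, as in the model of Fahmy and Roos.

We show that finitely many counters always suffice and that no fixed number does. The transitions of a behavior graph are described by affine maps. If their slopes generate a multiplicative group of rank $r$, then $2r+2$ counters suffice. For each $r\ge1$ we give a language of rank at most $r$ that needs at least $r+1$, even if the counters are replaced by stacks with reset and arbitrary tests. With arbitrary tests this lower bound is within one of optimal. Without reset, no number of counters suffices for these languages.

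## 1 Introduction

We determine, within a factor of two in terms of a parameter called the rank, how many counters are needed in the worst case to decompose the behavior graph of a ROCA. Fahmy and Roos [FR95] learn a ROCA language by learning an initial segment of its behavior graph and splitting it into a control structure and a counter. They assert that the whole graph has such a decomposition. We read this assertion as in their Definition 4.1 and Theorem 4.1: every state of the graph has exactly one control component and one counter component. In that sense it is false, and we show how far it can be repaired.

- The behavior graph of every ROCA decomposes over finitely many counters with reset. For rank $r$ (Definition 3.2), $2r+2$ counters suffice (Theorem 4.1). If the control structure may apply arbitrary tests to the counters, $r+2$ suffice (Theorem 4.2).
- For every $r\ge1$ there is a ROCA language of rank at most $r$, over four letters, whose behavior graph does not decompose over $r$ counters or even over $r$ stacks. This holds with reset and with arbitrary tests (Theorem 5.1).
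- These languages are accepted without reset, but their behavior graphs do not decompose over any number of counters without reset (Proposition 5.1).

Decomposition of finite machines is due to Hartmanis and Stearns [HS66]. Fahmy and Biermann [FB93] extended it to data structures such as counters, double counters and stacks. Neider and Löding [NL10] proved that behavior graphs of visibly one counter languages are ultimately periodic. Bruyère, Pérez and Staquet [BPS22] report that they could not follow the proofs of [FR95]. They obtain periodicity for a finer graph that also records counter values. Mathew, Penelle and Sreejith [MPS25] learn ROCAs in polynomial time from membership queries and minimal counterexamples. Their output may have distinct equivalent configurations, so our lower bound does not affect it.

Burkart, Caucal and Steffen [BCS96] showed that merging bisimilar states can lead out of the class of pushdown graphs. The failure of a single counter is an instance of that known phenomenon. We know of no earlier upper bound on the number of counters, and of no earlier lower bound beyond one counter or one stack. The tools that we borrow are credited where they are used.

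Section 2 discusses an example, and Section 3 gives the definitions. Section 4 constructs the decomposition, and Section 5 proves the lower bounds. One structural lemma is proved in the Appendix.

## 2 An Example

This section is informal. Consider
$$L_1=\{a^ncb^nd\mid n\ge1\}\cup\{a^nccb^{2n}d\mid n\ge1\}.$$
A ROCA counts the $a$'s and then decrements on every $b$ or on every second $b$. The strings $a^{2n}cbb$ and $a^nccbb$ have the same single tail $b^{2n-2}d$, but they leave $2n-2$ and $n-1$ in the counter. Section 3.6 of [FR95] compares configurations whose counter values grow at the same rate, and its labeling does not account for equivalences of this kind.

Let $P_j$ be the state whose only tail is $b^jd$. A decomposition must store $P_j$ in just one way. The state reached by $a^n$ is two symbols away from both $P_{n-1}$ and $P_{2n}$. So each counter either has nearly the same value in these two states, or is nearly zero in one of them because it was reset.

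This suggests a solution. The state reached by $a^n$ holds the counter values of all states that may soon follow it, and it resets those that turn out not to be needed. Scales that can follow a common state must use different counters or agree on the ones they share.

With several independent ratios, such as 2, 3 and 5, the scales form a lattice of higher dimension. Allocating the counters becomes a covering problem on this lattice. Both of our bounds come from that problem.

## 3 Definitions and Properties of Behavior Graphs

### 3.1 Data Structures and Control Structures

A *counter* holds a natural number, initially 0. Its instructions are increment, decrement, no change, and reset to 0. Its output says whether it is 0. A *stack* holds a string over a finite alphabet, initially empty. Its instructions are push, pop, no change, and reset to the empty string. A counter is thus a stack with one symbol.

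A *control structure* is a finite deterministic machine, possibly partial, that operates $k$ counters or stacks. On each input symbol it reads their outputs, changes state, and sends one instruction to each of them. A string is accepted if it leads to a final control state. A *configuration* consists of a control state and the contents of the data structures. A ROCA is a control structure with one counter.

We speak of *arbitrary tests* if the output may be any function of the joint contents of the data structures that has finite range. This function may be chosen to suit the language.

### 3.2 The Behavior Graph and Its Decompositions

Let $L$ be a nonempty language. The states of its *behavior graph* $B$ are the nonempty tail sets $\{w'\mid ww'\in L\}$. The initial state is $L$, and a state is final if it contains the null string. The successor of $S$ on a symbol $\sigma$ is $S\sigma=\{w\mid \sigma w\in S\}$. It is undefined if this set is empty.

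**Definition 3.1** $B$ *decomposes* over given data structures if, for some control structure, the machine formed by the useful configurations is isomorphic to $B$. A configuration is useful if it is reachable and some string is accepted from it.

Equivalently, the machine accepts $L$, and no two of its useful configurations have the same tails.

### 3.3 The Affine Structure of the Behavior Graph

**Definition 3.2** A *chart* of $B$ assigns to all but finitely many states $S$ a *type* from a finite set and a positive integer *level* $\ell(S)$. It must satisfy the following conditions.

1. Type and level determine the state. Each type has infinitely many states, and these are all final or all nonfinal.
2. For each type $u$ and symbol $\sigma$, one of the following holds for all but finitely many states $S$ of type $u$:
   - $S\sigma$ is undefined;
   - $S\sigma$ is one fixed state;
   - $S\sigma$ has type $u'$ and level $\lambda\ell(S)+\mu$, where $u'$ and the rationals $\lambda>0$ and $\mu$ depend only on $u$ and $\sigma$. In this case we draw an edge $u\to u'$ of *slope* $\lambda$.
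3. The product of the slopes around each directed cycle of types is 1.

The slopes generate a subgroup of the positive rationals, which is free abelian. The *rank* of $L$ is the least rank of this group over all charts.

In counting the states of a ROCA, we assume that it is total and never decrements 0. One extra rejecting state ensures this. Let $\pi(s)$ be the number of primes up to $s$.

**Lemma 3.1** The behavior graph of a ROCA with $s$ control states has a chart of rank at most $\pi(s)$.

The proof is in the Appendix. It rests on the independence level of Böhm, Göller and Jančar [BGJ13], which forces a linear relation between the counter values of equivalent configurations.

## 4 Decomposing the Behavior Graph over Several Counters

### 4.1 Encoding the States

The first lemma is the counter compression of [FMR68], in a form that keeps an encoding one-to-one.

**Lemma 4.1** Suppose that each state $S$ of $B$ has a label from a finite set and a vector $v(S)\in\mathbb N^k$, which together determine $S$. Suppose that the label determines finality and that the initial state has vector 0. Suppose also that, for some integer $M$, the symbol $\sigma$, the label of $S$ and the numbers $\min(v_t(S),M)$ determine:

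- whether $S\sigma$ is defined, and its label;
- for each $t$, an operation that turns $v_t(S)$ into $v_t(S\sigma)$, either "add $j$" with $|j|<M$ or "set to $j$" with $0\le j<M$.

Then $B$ decomposes over $k$ counters.

**Proof.** Counter $t$ holds $\lfloor v_t(S)/M\rfloor$. The control state holds the label and the remainders modulo $M$. A remainder and a zero test give $\min(v_t(S),M)$. An addition changes the quotient by at most one, and a "set" is a reset. The reachable configurations therefore correspond one-to-one to the states of $B$. □

If the rank is 0, every slope is 1. Lemma 4.1 then gives one counter: use the type as label and the level as vector, and give each uncharted state its own label and the value 0. We may always leave the initial state uncharted.

For the rest of this section, fix a chart whose slopes generate a group $\Gamma$ of rank $r\ge1$.

### 4.2 The Functions Held by the Counters

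Let $E_u$ be the set of products of slopes along directed paths that start at type $u$, including the empty product. It is finite by condition 3. Put
$$E=\{\gamma/\gamma'\mid \gamma,\gamma'\in E_u\text{ for some type }u\}.$$
This finite set contains 1 and is closed under inverses. Fix a basis $\gamma_1,\dots,\gamma_r$ of $\Gamma$, and a prime $\Lambda$ that divides none of their numerators and denominators.

A subset of $\mathbb R_+=(0,\infty)$ is *periodic* if it is invariant under multiplication by $\Lambda^{\pm1}$. A *grid* is a nonempty periodic set of rationals with finitely many points in $[1,\Lambda)$. Its *gaps* are the intervals $[\xi,\xi')$ between consecutive points. A *chain* is a finite sequence in $\mathbb R_+$ whose consecutive ratios lie in $E$.

The next lemma bounds the dynamic asymptotic dimension [GWY17] of a group of circle rotations. The bound is a special case of results of Pilgrim [Pil23]. We give a direct proof of the form we need.

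**Lemma 4.2** There are periodic sets $V_0,\dots,V_r$ and a finite set $\Omega\subset\Gamma$ containing 1 such that:

- each $V_i$ is a locally finite disjoint union of nondegenerate compact intervals with rational endpoints;
- the interiors of the $V_i$ cover $\mathbb R_+$;
- if a chain inside one $V_i$ leads from $z$ to $z'$, then $z'/z\in\Omega$.

**Proof.** Write $\gamma^x=\prod_l\gamma_l^{x_l}$ for $x\in\mathbb Z^r$. Choose $R\ge1$ with $\|x\|_1\le R$ whenever $\gamma^x\in E$, and put $\delta=1/(4r+4)$.

The numbers $\theta_l=\log_\Lambda\gamma_l$, together with 1, are linearly independent over $\mathbb Q$. By Kronecker's theorem, the integer multiples of $(\theta_1,\dots,\theta_r)$ are dense modulo $\mathbb Z^r$. So there are nonzero integers $m_1,\dots,m_r$ and an invertible real matrix $A$ with
$$m_j\theta_l\equiv A_{jl}\pmod 1,\qquad |A_{jl}|<\delta/R .$$

Let $W_i$ be the set of $z$ such that, for every $j$, the distance modulo 1 from $m_j\log_\Lambda z$ to $i/(r+1)$ exceeds $\delta$. It is open, periodic, and not all of $\mathbb R_+$. For a given $z$, each $j$ rules out at most one $i$. Hence $W_0,\dots,W_r$ cover $\mathbb R_+$.

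Fix $i$. For $z\in W_i$, let $\phi(z)$ be the representative modulo $\mathbb Z^r$ of $(m_j\log_\Lambda z)_j$ whose coordinates lie in
$$\Big(\tfrac i{r+1}+\delta,\ \tfrac i{r+1}+1-\delta\Big).$$
Suppose $z,\gamma^xz\in W_i$ and $\gamma^x\in E$. Then $\phi(\gamma^xz)-\phi(z)-Ax$ is an integer vector with entries of absolute value less than $1-\delta$, so it is zero. Summing along a chain in $W_i$ with total ratio $\gamma^x$ gives $\|Ax\|_\infty<1$. Only finitely many $x$ satisfy this, and they define $\Omega$.

By compactness, $[1,\Lambda]$ is covered by the interiors of finitely many compact intervals with rational endpoints, each contained in some $W_i$. Let $V_i$ be the union of those contained in $W_i$ and of their multiples by powers of $\Lambda$. □

On each $V_i$ we now let two counters pour their contents back and forth, so that they take turns reaching zero.

**Lemma 4.3** There are continuous functions $f_1,\dots,f_{2r+2}:\mathbb R_+\to[0,\infty)$ and a grid $X$ such that:

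(a) $f_t(\Lambda z)=\Lambda f_t(z)$, and $f_t$ is affine with rational coefficients on each gap of $X$;

(b) if $z'/z\in E$ and both $f_t(z)$ and $f_t(z')$ are positive, then they are equal;

(c) every point of $X$ is an isolated zero of some $f_t$.

**Proof.** For $z,z'\in V_i$, write $z\sim_i z'$ if a chain in $V_i$ joins them. The class of $z$ is contained in $\Omega z$. Let $h_i(z)$ be its least element. Then $h_i(\Lambda z)=\Lambda h_i(z)$.

Let $Z$ be the grid of all endpoints of all the $V_i$. Choose a rational $\varepsilon>0$ so small that the intervals
$$J_y=[y(1-\varepsilon),\,y(1+\varepsilon)],\qquad y\in\Omega Z,$$
are pairwise disjoint. Let $T_i$ be the union of the $\sim_i$-classes that meet $Z\cdot\{1-\varepsilon,1,1+\varepsilon\}$. It is periodic, lies in $\Omega Z\cdot\{1-\varepsilon,1,1+\varepsilon\}$, and contains the endpoints of $V_i$. It therefore cuts $V_i$ into closed intervals, which we call *segments*.

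We claim that if $z$ is interior to a segment $I$, $\gamma\in E$ and $\gamma z\in V_i$, then $\gamma I$ is a segment. Since $T_i$ is a union of classes, $\gamma z\notin T_i$. So $\gamma z$ is interior to a segment $I'$. An endpoint of $\gamma I$ interior to $I'$ would be equivalent to an endpoint of $I$ and so would lie in $T_i$, which is impossible. By symmetry, no endpoint of $I'$ is interior to $\gamma I$. Hence $\gamma I=I'$.

Define $g_i$ and $g_i'$ to be zero outside $V_i$ and affine on each half of each segment, with these values:

| | endpoints of $V_i$ | other points of $T_i$ | midpoints of segments |
|---|---|---|---|
| $g_i$ | 0 | 0 | $h_i$ |
| $g_i'$ | 0 | $h_i$ | 0 |

These are the $2r+2$ functions. Let $X$ consist of all the $T_i$ and all midpoints. Property (a) is immediate.

For (b), suppose $g_i$ or $g_i'$ is positive at both $z$ and $z'=\gamma z$, where $\gamma\in E$. Then $z\sim_i z'$. If $z\in T_i$, the function is $g_i'$ and both values are $h_i(z)$. Otherwise, by the claim, $\gamma$ maps a half segment containing $z$ onto the corresponding half segment containing $z'$. On each of the two, the function runs from 0 at one end to $h_i$ at the other. Corresponding ends are equivalent, so the values at $z$ and $z'$ agree.

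For (c), a point of $T_i$ interior to $V_i$ is an isolated zero of $g_i$. The midpoint of a segment with both ends interior to $V_i$ is an isolated zero of $g_i'$. It remains to treat an endpoint $y$ of $V_i$ and the midpoint of the segment next to it.

The interval $J_y$ contains no point of $Z$ other than $y$. It contains no point of any $T_j$ other than $y$ and $y(1\pm\varepsilon)$. So the segment next to $y$ is one half of $J_y$. Choose $j$ with $y$ interior to $V_j$. Then all of $J_y$ is interior to $V_j$, and both halves of $J_y$ are segments of $V_j$. The two remaining points are thus isolated zeros of $g_j$ and $g_j'$. □

### 4.3 The Decomposition Theorem

**Theorem 4.1** The behavior graph of a ROCA language of rank $r$ decomposes over $2r+2$ counters with reset and zero tests.

**Proof.** We may assume $r\ge1$. For each type $u$ put
$$F^u_t(z)=\max_{\gamma\in E_u}f_t(\gamma z),\qquad X_u=\bigcup_{\gamma\in E_u}\gamma^{-1}X .$$
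By (b), all positive terms of this maximum are equal. On a gap of $X_u$, each term is affine and nonnegative. It is therefore either identically zero there or identically equal to $F_t^u$. Near an isolated zero of a term, $F_t^u$ equals that term, by continuity. Thus the $F^u_t$ satisfy (a) and (c) with the grid $X_u$.

If $u\to u'$ has slope $\lambda$, then $\lambda E_{u'}\subseteq E_u$. This gives:

$(*)$ For each gap $G$ of $X_u$, the interval $\lambda G$ lies in one gap of $X_{u'}$. For each $t$, the function $F_t^{u'}(\lambda z)$ is either identically 0 on $G$ or identically $F^u_t(z)$ on $G$.

The *phase* of $z$, for type $u$, is the gap of $X_u$ that contains $z$, taken up to multiplication by powers of $\Lambda$. There are finitely many phases. The phase determines the derivatives of the $F_t^u$ on the gap, the two neighboring phases, the phase of $\lambda z$ for $u'$, and the alternatives in $(*)$.

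For $z\ge1$, the affine pieces of $F^u_t$ have the form $\kappa z+\nu\Lambda^e$, where $e\ge0$ is an integer and $\kappa,\nu$ come from a finite set of rationals. After multiplying all the $f_t$ by a common denominator, we may assume that every $F_t^u$ is an integer at positive integers.

*The encoding.* A state of type $u$ and level $n$ gets the vector $(F^u_t(n))_t$. Its label is $u$ together with the phase of $n$. Each uncharted state, the initial state among them, gets its own label and the vector 0.

Let $[\xi,\xi')$ be the gap containing $n$. By (c), two coordinates of the vector are
$$\kappa(n-\xi)\quad\text{and}\quad\kappa'(\xi'-n).\tag{1}$$
The label determines which coordinates these are, the constants $\kappa,\kappa'>0$, and the ratio $\xi'/\xi$. From (1) we recover $\xi'-\xi$, then $\xi$, and then $n$. So label and vector determine the state.

*The transitions.* Consider a move from level $n$ to level $\lambda n+\mu=\lambda z$, where $z=n+\mu/\lambda$. Let $m\ge1$ bound all the numbers $|\mu/\lambda|$. Take $M$ larger than $m$ times the largest absolute derivative of any $F^u_t$.

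For large $n$, the gaps near $n$ are longer than $m$. So $z$ lies in the gap of $n$ or in an adjacent one. When the coordinates (1) are truncated at $M$, they give each of $n-\xi$ and $\xi'-n$ exactly, or else show that it exceeds $m$. Together with the label and the input symbol, they therefore determine the phase of $z$ and the differences $F_t^u(z)-F_t^u(n)$. These differences are less than $M$ in absolute value. By $(*)$, the phase of $z$ gives the new label and says, for each $t$, whether to add the difference or to set the coordinate to 0.

Call a state exceptional if it is uncharted, is an exception to condition 2, or has a level too small for this argument. There are finitely many such states. Enlarge $M$ beyond all coordinates of these states, of their successors, and of the fixed targets in condition 2. An exceptional state is then identified by its label and its truncated vector. Its moves, and the moves to fixed targets, are "set" operations. Lemma 4.1 now applies. □

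The counters come in pairs only so that zero tests can detect a change of phase.

**Theorem 4.2** With arbitrary tests, the behavior graph of a ROCA language of rank $r$ decomposes over $r+2$ counters with reset.

**Proof.** Again let $r\ge1$. Keep $g_0,\dots,g_r$. Their common zeros lie in the grid $Z'=\bigcup_iT_i$. Partition $Z'$ into classes by chains inside $Z'$. A class has at most one point in each orbit under $\Lambda$, because $\Gamma$ contains no nontrivial power of $\Lambda$. So each class is finite. Let $h(y)$ be the least element of the class of $y$.

Choose a rational $\eta>0$ such that the intervals $[y(1-\eta),y(1+\eta)]$, for $y\in EZ'$, are pairwise disjoint. Let $g$ be a tent of height $h(y)$ on the interval around each $y\in Z'$, and zero elsewhere. If $z$ and $\gamma z$ lie in the intervals around $y,y'\in Z'$ and $\gamma\in E$, then $y'=\gamma y$. So $g$ satisfies (b).

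The $r+2$ functions $g_0,\dots,g_r,g$ satisfy (a) and (b) for a suitable grid. They have no common zero, and none of them is a positive constant on a gap. Define $F^u$ and the vectors as before.

The function $\max_tF^u_t(z)/z$ is continuous, positive and invariant under $z\mapsto\Lambda z$. Hence the vector determines the level up to a constant factor. This leaves boundedly many gaps, and $F^u$ is one-to-one on each. So boundedly many states share a vector, and finitely many labels can tell them apart and record their types.

By $(*)$, each move changes each coordinate by a bounded amount or sets it to a bounded value. Store quotients and remainders as in Lemma 4.1. As the output for given counter contents, take the finite table that lists the required move for each control state and symbol. □

## 5 The Lower Bound

### 5.1 The Languages

Let $r\ge1$, let $q_1,\dots,q_r$ be the first $r$ primes, and put $N=q_1\cdots q_r$. Define
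$$L_r=\{a^nc^mb^{mn}d\mid n\ge1,\ m\text{ divides }N\}.$$
A ROCA increments on each $a$ and records $m$ in its control. It then decrements once for each block of $m$ letters $b$, and tests for zero on $d$. It uses no reset, and it has $O(\sum_{m\mid N}m)=O(2^rN)$ states.

Apart from the initial and the final state, the behavior graph has the following states, all distinct:

- $R_n$, reached by $a^n$;
- $C_{m,n}$, reached by $a^nc^m$, for $1\le m<N$;
- $P_j=\{b^jd\}$.

Take $R$, the $C_m$ and $P$ as types and $n$ or $j$ as the level, leaving $P_0$ uncharted. All slopes divide $N$. The only cycles are the loops at $R$ and $P$, which have slope 1. So $L_r$ has rank at most $r$.

### 5.2 The Lower Bound Theorem

We use two classical facts of dimension theory [HW41].

- Every open cover of a compact polyhedron of dimension at most $k$ has a finite open refinement in which no point lies in more than $k+1$ sets.
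- (Lebesgue) If finitely many open sets cover a cube of dimension $D$ and none of them meets two opposite faces, then some point lies in at least $D+1$ of them.

Using dimension to obstruct bounded-to-one Lipschitz maps is standard in coarse geometry; see [BST12]. Our maps are not Lipschitz, since a reset moves a stack arbitrarily far in one step. Step 2 below deals with this.

**Theorem 5.1** If the behavior graph of $L_r$ decomposes over $k$ stacks with reset and arbitrary tests, then $k\ge r+1$.

**Proof.** Fix a decomposition, so that each $P_j$ has one configuration and different $P_j$ have different ones. View stack contents as vertices of the tree of strings, with edges of length 1. Put $C=3N$, and call a string *short* if its length is at most $C$.

For any point of the tree, boundedly many strings are short or lie within distance $2C+1$ of it. So there is an integer $H$ with the following property:

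$(**)$ For any points $\theta_1,\dots,\theta_k$ of the tree, at most $H$ configurations have, for every $t$, a content of stack $t$ that is short or within distance $2C+1$ of $\theta_t$.

*Step 1: a cube of states.* Let $K=6H+1$, and write $q^x=\prod_l q_l^{x_l}$. Choose an integer $Y$ so large that the intervals $[q^xY,\,q^x(Y+K)]$, for $x\in\{0,\dots,K\}^r$, are pairwise disjoint. Divide the cube
$$Q=[0,K]^r\times[Y,Y+K]$$
into cells of side 1 in the first $r$ directions and of side $N^{-K}$ in the last.

To the vertex $v=(x,y)$ assign the state $P_{j(v)}$, where $j(v)=\lfloor q^xy\rfloor$. Let $w_t(v)$ be the content of stack $t$ in this state. Two vertices with the same $j$ have the same $x$, and their last coordinates differ by less than 1.

Consider the cell with lowest corner $(x,y)$, and put $n=\lfloor q^xy\rfloor+2$. Each vertex of the cell has the form $v=(x+e,y')$, with $e\in\{0,1\}^r$ and $n-2\le q^xy'<n$. The number $m=q^e$ divides $N$, and
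$$1\le mn-j(v)\le 2m .$$
So the string $c^mb^{mn-j(v)}$, of length at most $C$, leads from $R_n$ to $P_{j(v)}$.

If stack $t$ is reset on the way, then $w_t(v)$ is short. Otherwise $w_t(v)$ is within distance $C$ of the content of stack $t$ in $R_n$. Hence, *among the vertices of one cell, any two contents of stack $t$ that are not short are within distance $2C$ of each other.*

*Step 2: a map into a product of $k$ trees.* Let $\Delta$ be the space of probability vectors on the vertices whose support lies in one cell. It is a finite simplicial complex. Let $T$ be a finite subtree containing all the $w_t(v)$.

For each $t$, choose a continuous map $G_t:\Delta\to T$ that sends each simplex into the smallest subtree containing the strings $w_t(v)$ of its vertices. Such a map is built by induction on the dimension of the simplices, since subtrees are contractible.

For $\omega\in\Delta$, define
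$$\psi_{t,v}(\omega)=\begin{cases}1&\text{if }w_t(v)\text{ is short},\\ \max\{0,\ 2C+1-\operatorname{dist}(w_t(v),G_t(\omega))\}&\text{otherwise.}\end{cases}$$
Some $v$ in the support of $\omega$ has $\psi_{t,v}(\omega)>0$. This is clear if one of the strings $w_t(v)$ in the support is short. If none is, they are pairwise within $2C$ by Step 1. The subtree they span, which contains $G_t(\omega)$, then lies within $2C$ of each of them.

We may therefore define a continuous map $\rho_t:\Delta\to\Delta$ by
$$\rho_t(\omega)_v=\frac{\omega_v\,\psi_{t,v}(\omega)}{\sum_{v'}\omega_{v'}\,\psi_{t,v'}(\omega)} .$$
It never enlarges the support.

For $z\in Q$, let $\omega^0(z)\in\Delta$ be the multilinear interpolation weights of $z$ on the vertices of a cell containing it. They depend continuously on $z$. Put $\omega^t(z)=\rho_t(\omega^{t-1}(z))$ for $t=1,\dots,k$, and define the continuous map
$$\Phi(z)=\big(G_1(\omega^0(z)),\dots,G_k(\omega^{k-1}(z))\big)\in T^k .$$

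*Step 3: the fibers are small.* Let $\Phi(z)=\theta$, and take a vertex $v$ in the support of $\omega^k(z)$. It has survived every $\rho_t$. So each $w_t(v)$ is short or within $2C+1$ of $\theta_t$. By $(**)$, for fixed $\theta$ at most $H$ values $j(v)$ arise in this way.

In the maximum norm, $z$ is within distance 1 of $v$, and vertices with the same $j$ are within distance 1 of each other. Hence $\Phi^{-1}(\theta)$ is contained in a union $O_\theta$ of at most $H$ open cubes of side 6. Each connected component of $O_\theta$ has diameter at most $6H<K$.

*Step 4: counting dimensions.* The set $T^k\setminus\Phi(Q\setminus O_\theta)$ is an open neighborhood of $\theta$, and its preimage lies in $O_\theta$. These neighborhoods cover $T^k$, a polyhedron of dimension at most $k$. Take a finite open refinement in which no point lies in more than $k+1$ sets.

Pull this refinement back to $Q$. Each resulting set lies in some $O_\theta$, and we split it along the components of that $O_\theta$. This gives a finite open cover of $Q$ in which no point lies in more than $k+1$ sets and no set meets two opposite faces. Since $Q$ has dimension $r+1$, Lebesgue's theorem gives $k+1\ge r+2$. □

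### 5.3 The Reset Instruction

**Proposition 5.1** For $r\ge1$, the behavior graph of $L_r$ does not decompose over any number of counters without reset, even with arbitrary tests.

**Proof.** From $R_n$, the string $cb$ leads to $P_{n-1}$, and the strings $ccb$ and $ccbb$ lead to $P_{2n-1}$ and $P_{2n-2}$. So, ignoring directions, $P_j$ is within 6 edges of $P_{\lfloor j/2\rfloor}$. The $2^h$ states $P_j$ with $j<2^h$ are therefore within $6h$ edges of $P_0$.

Without reset, each edge changes each of the $k$ counters by at most one. Only $O((12h+1)^k)$ configurations are then available for these states, which is too few for large $h$. □

### 5.4 The Number of Counters

**Corollary 5.1** Let $r\ge1$. The least number of counters with reset that suffices for every ROCA language of rank at most $r$ lies between $r+1$ and $2r+2$. With arbitrary tests it is $r+1$ or $r+2$. For ROCAs with $s$ control states, the worst case number is $\Omega(\log s/\log\log s)$ and $O(s/\log s)$.

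**Proof.** The first two statements combine Theorems 4.1, 4.2 and 5.1. The ROCA for $L_r$ has $2^{O(r\log r)}$ states, which gives the lower bound in $s$. Lemma 3.1 and Theorem 4.1 give the upper bound $2\pi(s)+2$. □

We have not closed the factor of two for zero tests, and the two bounds in terms of $s$ are far apart. We also claim no bound on the size of the control structure in Theorem 4.1.

## Appendix

### Proof of Lemma 3.1

We consider all configurations $(p,i)$ of the ROCA, reachable or not. Two are *equivalent* if they have the same tails. A computation is *positive* if each of its steps starts with a nonzero counter and none is a reset. We use two known results.

- ([VP75, Lemma 2]; see [BGJ13, Lemma 6].) If a positive computation leads from $(p,i)$ to $(q,0)$, then some shortest one reads a string $xy^hz$. Here $|x|$ and $|z|$ are bounded by a constant of the ROCA, $|y|\le s$, and $y$ is null or traces a cycle of control states.
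- ([BEM97].) In a pushdown system, the configurations from which a given regular set is reachable form a regular set. With one counter, "regular" means ultimately periodic in the counter value for each control state.

The first two steps follow [BGJ13].

**The independence level.** Add configurations $(p,\infty)$. They use the rules for a nonzero counter and keep the value $\infty$ until a reset. Let $I(p,i)$ be the length of a shortest string that distinguishes $(p,i)$ from $(p,\infty)$, or $\infty$ if there is none.

The two runs have the same control states while the first is positive, and a reset during that time makes them coincide. Hence
$$I(p,i)=\min_q\big(d_{pq}(i)+I(q,0)\big)\ \ge\ i,$$
where $d_{pq}(i)$ is the length of a shortest positive computation from $(p,i)$ to $(q,0)$.

There are finitely many triples $(x,y,z)$ in the first result. For large $i$, the cycle $y$ must lower the counter by some $e$ with $1\le e\le|y|$. Whether a given triple yields such a computation then depends only on $i \bmod e$, and the length is $(|y|/e)i$ plus a constant. A minimum of finitely many affine functions is eventually affine.

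Put $K=s!$. It follows that, for each $p$ and each residue of $i$ modulo $K$, either $I(p,i)=\infty$ for all large $i$, or
$$I(p,i)=\alpha i+\beta\quad\text{for all large }i,$$
where $\alpha$ is a ratio of two integers in $\{1,\dots,s\}$. We write $\alpha(p,i)$ for this coefficient.

**High configurations.** Choose $i_0$ beyond these thresholds, and so large that any two inequivalent configurations $(p,\infty)$ and $(q,\infty)$ are distinguished by a string shorter than $i_0$. Call $(p,i)$ *high* if $i\ge i_0$ and $I(p,i)<\infty$. A configuration that is not high has $i<i_0$ or is equivalent to $(p,\infty)$. So these configurations have only finitely many tail sets.

Suppose $(p,i)$ and $(q,j)$ are high and equivalent. Then $(p,\infty)$ and $(q,\infty)$ agree on all strings shorter than $i_0$, so they are equivalent. It follows that $I(p,i)=I(q,j)$. Since $I(q,j)\ge j$, each tail set belongs to only finitely many high configurations.

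**Equivalence is ultimately periodic.** Call a pair $((p,i),(q,j))$ of high configurations *matched* if $I(p,i)=I(q,j)$. Its *kind* is $\tau=(p,q,i\bmod K,j\bmod K)$. Within one kind,
$$j=\rho i+\eta,\qquad \rho=\alpha(p,i)/\alpha(q,j),$$
for constants $\rho$ and $\eta$. So the pair is determined by $(\tau,i)$, and the values of $i$ that occur form an ultimately periodic set.

Fix a kind and a symbol. For large $i$, the successor of each component is either always high, or never high and with a fixed tail set. There are three cases.

- Neither successor is high. Whether they are equivalent does not depend on $i$.
- Exactly one is high. They are inequivalent for large $i$, by the two finiteness statements above.
- Both are high. Their values of $I$ are affine functions of $i$. If these functions differ, the successors are inequivalent for large $i$. Otherwise they form a matched pair $(\tau',i+e)$, where $\tau'$ and $e\in\{-1,0,1\}$ are fixed.

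Let these descriptions hold for $i\ge i_1$. The moves $(\tau,i)\to(\tau',i+e)$ for $i\ge i_1$ form a one counter system. Call a kind *bad* if its two control states differ in finality, or if some symbol leads, for $i\ge i_1$, to an inequivalent pair that is not matched.

By following a distinguishing string, we see that a matched pair with $i\ge i_1$ is inequivalent exactly when this system can take it to one of the following:

- a bad kind with counter value at least $i_1$;
- one of the finitely many inequivalent matched pairs with counter value below $i_1$.

This target set is regular. So, within each kind, equivalence is ultimately periodic in $i$.

Let $K_1$ be a multiple of $K$ and of all these periods. For a high $(p,i)$ with $i$ large, the configurations equivalent to it are then given by a finite list of expressions $(q,\rho i+\eta)$. The list depends only on $p$ and $i\bmod K_1$, and in each entry $\rho=\alpha(p,i)/\alpha(q,\rho i+\eta)$.

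**The chart.** Represent each state $S$ of $B$ by the configuration with tail set $S$ that has the least counter value, breaking ties by a fixed order of the control states. For all but finitely many $S$, the representative $(p,i)$ is high. Put $\ell(S)=i$ and $\alpha(S)=\alpha(p,i)$.

Fix $p$, a residue of $i$ modulo $K_1$, and a symbol $\sigma$, and let $i$ be large. If the successor of $(p,i)$ is not high, then $S\sigma$ is a fixed state or is undefined. Otherwise the successor is a high configuration $(p',i+e)$. One fixed entry of its list is eventually the least. So $S\sigma$ has the representative
$$(q,\ \rho(i+e)+\eta)$$
with $q,\rho,\eta$ fixed. By minimality, $\rho\le1$. Also $I(p,i)\le1+I(p',i+e)$ for all large $i$ in the residue class, so $\alpha(p',i+e)\ge\alpha(p,i)$. Therefore
$$\alpha(S\sigma)=\alpha(p',i+e)/\rho\ \ge\ \alpha(S)/\rho\ \ge\ \alpha(S).$$
Thus $\alpha$ never decreases along these moves, and the slope $\rho$ is 1 whenever $\alpha$ is unchanged.

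List the values of $\alpha$ as $\alpha_1>\alpha_2>\cdots$, and let $D$ be a common denominator of all the slopes. If $S$ has representative $(p,i)$ and $\alpha(S)=\alpha_t$, give it the type
$$(p,\ t,\ i\bmod K_1D^t).$$
Leave uncharted the states of any type that has only finitely many.

The type of $S$ determines the type of $S\sigma$. If $t$ is unchanged, the level changes by a constant. Otherwise $t$ decreases, and levels congruent modulo $K_1D^t$ are sent to levels congruent modulo $K_1D^{t-1}$. Around a directed cycle of types $t$ is constant, so every slope on the cycle is 1. All conditions of Definition 3.2 now hold.

Finally, each slope is a quotient of two values of $\alpha$. It lies in the group generated by the primes up to $s$, so the rank of the chart is at most $\pi(s)$. □
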